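\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathbb D}
\newcommand{\A}{\mathbb A}
\newcommand{\bH}{\mathbf H}
\newcommand{\bF}{\mathbf F}
\newcommand{\bN}{\mathbf N}
\newcommand{\one}{\mathbf 1}
\newcommand{\sU}{\mathscr U}
\newcommand{\sY}{\mathscr Y}
\newcommand{\sR}{\mathscr R}
\newcommand{\sK}{\mathscr K}
\newcommand{\sF}{\mathscr F}
\newcommand{\sO}{\mathscr O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

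\begin{document}

\title[Phase noise and delayed feedback at the boundary]{Stabilization by phase noise of linear systems with delayed feedback at the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether multiplicative noise can remove the instability caused by a delay in the boundary condition. We close an exponentially stable regular linear system through a delay measure with no mass at zero, and add the norm-preserving noise $i\sigma X\circ dW$. For large $\sigma$, the $H^\infty$ norm in the small gain theorem can be replaced by an averaged gain. When this gain vanishes, each such delayed feedback is stabilized in mean square by sufficiently strong noise. As an application, we consider the Schr\"odinger equation with an exponentially stabilizing collocated Dirichlet damping of gain $\kappa$, and delays bounded away from zero. The tolerated delayed gain rises from $\kappa$ to at least $(1-o(1))\sqrt{\kappa\sigma/\Theta}$, where $\Theta$ is a universal constant. This bound is asymptotically exact for a ball damped on its whole boundary.
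\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Linear systems with unbounded control and observation operators have an extensive deterministic theory, see \cite{Staf,Weiss}. Its well-posedness part was carried over to equations with multiplicative noise in \cite{Lu,LH}. Hadd and Lahbiri \cite{HL} then allowed the input to reach the boundary through a delay measure, and considered a Schr\"odinger equation with Dirichlet control and collocated observation. In their work the noise and the delay are two obstacles to well-posedness. We ask how the two interact once the loop is closed: \emph{can the noise remove an instability created by the delay?}

We feed the output back into the model of \cite{HL} and choose a noise that conserves energy:
\begin{align}\label{sys}
\begin{cases}
dX(t)=A_mX(t)\,dt+i\sigma X(t)\circ dW(t),\quad X(0)=\xi,& t>0,\\
GX(t)=\displaystyle\int_{-r}^0d\nu(\theta)Y(t+\theta),& t>0,\\
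Y(t)=\mathscr CX(t),& t>0,\\
Y(t)=\varphi(t),& t\in[-r,0].
\end{cases}
\end{align}
Here $A_m$ acts in a complex separable Hilbert space $H$. The boundary operator $G$ and the observation $\mathscr C$ take values in two further such spaces $\sU$ and $\sY$. The process $W$ is a real Brownian motion, $\sigma\ge0$, and $\circ$ denotes Stratonovich integration. As in \cite{HL}, $\nu$ is a \emph{delay measure}: an $\mathcal L(\sY,\sU)$-valued measure of bounded variation on $[-r,0]$ with $|\nu|(\{0\})=0$. Any instantaneous feedback is included in $G$. We assume that the underlying deterministic system is regular and that its semigroup $T$ is exponentially stable. For $\nu=0$ the solution is $e^{i\sigma W(t)}T(t)\xi$, so the noise provides no damping of its own.

Our purpose is to show that it nevertheless stabilizes, and to measure by how much. Theorem~\ref{main1} gives a small gain condition for large $\sigma$. If the transfer function and the Dirichlet operator decay as in \eqref{Z} below, every delay measure is tolerated once $\sigma$ is large, and every decay rate smaller than that of $T$ is recovered. Theorem~\ref{main2} treats the Schr\"odinger system with an exponentially stabilizing damping of gain $\kappa$. Let $\varrho(\sigma)$ be the infimum of the gains of those delay measures, carried by a fixed interval $[-r,-\delta]$ with $\delta>0$, for which mean square exponential stability fails. Then $\varrho(0)=\kappa$, whereas
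\begin{align}\label{law}
\liminf_{\sigma\to\infty}\frac{\varrho(\sigma)^2}{\kappa\sigma}\ge\frac1\Theta .
\end{align}
Here $\Theta$ is the largest eigenvalue, on $C_b([0,\infty))$, of the operator
\begin{align}\label{Theta}
f\longmapsto \frac2\pi\int_0^\infty\frac{f(y)}{1+(x^2-y^2)^2}\,dy .
\end{align}
For a ball damped on its whole boundary, the limit in \eqref{law} exists and equals $1/\Theta$, whatever the dimension, the radius and the delay.

Without noise, the destabilizing effect of boundary delays goes back to \cite{DLP}. For the wave equation, stability for all delays requires the delayed gain to be smaller than the instantaneous one \cite{XYL,NP}. The closest work to ours is that of Nicaise and Rebiai \cite{NR}, who proved stability under this same condition for the deterministic version of our Schr\"odinger system. Estimate \eqref{law} shows that conservative noise lifts this restriction.

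Stabilization by conservative noise goes back to \cite{ACW}. There the noise mixes stable and unstable directions of the state space, which a scalar noise cannot do. Real It\^o noise can stabilize equations with small delays almost surely \cite{AM}. In mean square criteria such as \cite{EP,Briat}, the noise is the perturbation to be tolerated. Our mechanism is that the delayed signal loses phase coherence with the present state, so that energies add instead of amplitudes. This idea is familiar for optical delay lines \cite{TMG}. We make it quantitative in Lemma~\ref{key}, and then follow the spectral density of the output once around the loop.

We use the following notation. The process $W$ is a Brownian motion for a filtration $\F=(\sF_t)_{t\ge0}$ satisfying the usual conditions. The data $\xi$ and $\varphi$ are $\sF_0$-measurable and square integrable, with values in $H$ and $L^2([-r,0],\sY)$. For a Hilbert space $\mathcal X$, $L^2_\F(\mathcal X)$ is the space of adapted processes on $\R_+$ with $\|u\|^2:=\E\int_0^\infty\|u(t)\|^2dt<\infty$, extended by zero to $t<0$. We write $\hat u(\eta)=\int e^{-i\eta t}u(t)\,dt$ and
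\[
a=\frac{\sigma^2}2,\qquad E(t)=e^{i\sigma W(t)},\qquad P_\alpha(\eta)=\frac1\pi\frac{\alpha}{\alpha^2+\eta^2}.
\]
The growth bound of the semigroup generated by $A$ is $\omega_0(A)$, and $A_{-1}$ is the extension of $A$ to the extrapolation space $H_{-1}$. The real part of an operator is its self-adjoint part. The letter $c$ denotes positive constants that may change from line to line.

Section~\ref{sec:2} recalls regular systems and introduces the averaged gains. Section~\ref{sec:3} proves the abstract stabilization theorem. Section~\ref{sec:4} is devoted to the Schr\"odinger system.

\section{Background on regular linear systems and their gains}\label{sec:2}

\subsection{Stable regular systems}
The facts in this subsection can be found in \cite{Staf,Weiss}. Let $(A,B,C,D)$ be a regular linear system with $\omega_0(A)<0$. For \eqref{sys}, $A$ and $C$ are the restrictions of $A_m$ and $\mathscr C$ to $\ker G$, and $\D_\lambda:=R(\lambda,A_{-1})B$ is the Dirichlet operator. An initial state $\xi$ and an input $w$ produce the state and output
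\[
x(t)=T(t)\xi+\Phi_tw,\qquad y=\Psi\xi+\bF w=C_\Lambda x+Dw,
\]
where $C_\Lambda$ is the Yosida extension of $C$, and $\dot x=A_{-1}x+Bw$ in $H_{-1}$. The maps $\Phi_t:L^2(\R_+,\sU)\to H$ are uniformly bounded, and $\Psi:H\to L^2(\R_+,\sY)$ is bounded.

The transfer function $\bH(\lambda)=C_\Lambda\D_\lambda+D$ is analytic and bounded on each half-plane $\re\lambda\ge\omega>\omega_0(A)$. It satisfies
\begin{align}\label{res}
\bH(z)-\bH(\lambda)=(\lambda-z)\,CR(z,A)\D_\lambda .
\end{align}
The operator $\bF$ is the causal Fourier multiplier with symbol $\bH(i\eta)$. Conjugating it by $e^{-t/\eps}$ shows that, for every interval $I$ of length $\eps$,
\begin{align}\label{short}
\|\one_I\bF\one_I\|\le e\sup_{\re\lambda=1/\eps}\|\bH(\lambda)\|.
\end{align}

\subsection{Averaged gains}

\begin{definition}
For $\alpha>0$ and $\eta\in\R$, put
\[
\bN_\alpha(\eta)=\int_\R P_\alpha(\eta-t)\,\bH(it)^*\bH(it)\,dt .
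\]
Let $\gamma_+(\alpha)^2$ and $\gamma_-(\alpha)^2$ be the supremum and the infimum of $\langle\bN_\alpha(\eta)v,v\rangle$ over $\eta\in\R$ and $\|v\|=1$. The \emph{averaged gains} are $\gamma_\pm=\lim_{\alpha\to\infty}\gamma_\pm(\alpha)$.
\end{definition}

The limits exist by monotonicity, since $P_\alpha*P_{\alpha'}=P_{\alpha+\alpha'}$. Clearly $\gamma_-\le\gamma_+\le\|\bF\|$.

\begin{lemma}\label{zero}
We have $\gamma_+=0$ whenever
\begin{align}\label{Z}
\lim_{\alpha\to\infty}\ \sup_{\re\lambda=\alpha}\big(\|\bH(\lambda)\|+\sqrt\alpha\,\|\D_\lambda\|\big)=0 .
\end{align}
\end{lemma}

\begin{proof}
Let $\lambda=\alpha+i\eta$. The vector $\bH(\lambda)v$ is the mean of $\bH(it)v$ for the probability density $P_\alpha(\eta-t)=\alpha/(\pi|\lambda-it|^2)$. We compute the variance from \eqref{res} and Plancherel's theorem:
\begin{align*}
\langle\bN_\alpha(\eta)v,v\rangle&=\|\bH(\lambda)v\|^2+\frac\alpha\pi\int_\R\|CR(it,A)\D_\lambda v\|^2dt\\
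&=\|\bH(\lambda)v\|^2+2\alpha\|\Psi\D_\lambda v\|^2 .
\end{align*}
The claim follows because $\Psi$ is bounded.
\end{proof}

Condition \eqref{Z} is unchanged when $A$ is replaced by $A+\beta$ with $\beta\in\R$. It holds, for instance, if $B$ is bounded and $D=0$.

\section{Stabilization of boundary delay systems by noise}\label{sec:3}

We keep the assumptions of Section~\ref{sec:2} and read \eqref{sys} in its distributed It\^o form
\begin{align}\label{ito}
\begin{cases}
dX=\big((A_{-1}-a)X+Bu\big)dt+i\sigma X\,dW,\qquad X(0)=\xi,\\
Y=C_\Lambda X+Du,\qquad u=LY+u_\varphi\quad\text{on }\R_+ .
\end{cases}
\end{align}
Here $L$ is the causal multiplier with symbol $\hat\nu(\eta)=\int e^{i\eta\theta}d\nu(\theta)$, applied to $Y|_{\R_+}$. The term $u_\varphi=(L\varphi)|_{\R_+}$ comes from the initial history and is supported in $[0,r]$. We call $\|\hat\nu\|_\infty=\|L\|$ the \emph{gain} of $\nu$. It is at most $|\nu|([-r,0])$.

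We use the classical rescaling transformation, see e.g.\ \cite{BRZ}. Given an adapted input $u$, let $x,y$ be the state and output of the deterministic system driven, path by path, by $w=\bar Eu$. Since $dE=-aE\,dt+i\sigma E\,dW$, It\^o's formula in $H_{-1}$ shows that $X=Ex$ is the unique mild solution of the first line of \eqref{ito}. Its output is $Ey$. Hence \eqref{ito} is equivalent to
\begin{align}\label{loop}
Y=Y^0+\sR Y,\qquad Y^0:=E(\Psi\xi+\bF\bar Eu_\varphi),\qquad \sR:=E\,\bF\,\bar E\,L .
\end{align}
The \emph{loop operator} $\sR$ is bounded and causal on $L^2_\F(\sY)$.

For $\beta<-\omega_0(A)$, the operator $\sR_\beta=e^{\beta t}\sR e^{-\beta t}$ is the loop operator of $(A+\beta,B,C,D)$ and $e^{-\beta\theta}d\nu(\theta)$. It is norm continuous in $\beta$, by Cauchy's estimate for $\bH'$. Since $|\nu|(\{0\})=0$, we also have $\|\sR_\beta\|\to0$ as $\beta\to-\infty$. By causality, \eqref{loop} therefore has exactly one adapted solution that is mean square integrable on bounded intervals, namely $Y=\sum_{j\ge0}\sR^jY^0$.

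\begin{definition}
The system is \emph{stable with rate} $\beta>0$ if, for all initial data,
\[
\E\sup_{t\ge0}e^{2\beta t}\|X(t)\|^2+\E\int_0^\infty e^{2\beta t}\|Y(t)\|^2dt\le c\,\E\big(\|\xi\|^2+\|\varphi\|_{L^2}^2\big).
\]
It is \emph{stable} if this holds for some $\beta>0$. It is \emph{exponentially unstable} if $\E\int_0^\infty e^{-2\beta t}\|Y(t)\|^2dt=\infty$ for some $\beta>0$ and some deterministic data.

Fix $0<\delta\le r$. The \emph{stability radius} $\varrho(\sigma)$ is the infimum of $\|\hat\nu\|_\infty$ over the delay measures carried by $[-r,-\delta]$ for which the system is not stable.
\end{definition}

Stability in this sense gives exponential decay both in mean square and almost surely.

\begin{lemma}\label{crit}
{\rm(a)} Let $0<\beta<-\omega_0(A)$. If $\sR_\beta$ is a strict contraction for an equivalent norm on $L^2_\F(\sY)$, the system is stable with rate $\beta$. If $\sR$ is such a contraction, the system is stable.

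{\rm(b)} Let $\xi\in H$ be such that $y_0=\Psi\xi\ne0$ takes values in a closed subspace $\sY_0$, and let $L^2_\F(\sY_0)$ be invariant under $\sR$. Suppose that a bounded Hermitian form $Q$ satisfies
\[
Q(Ey_0+\sR Y)-Q(Y)\ge c\big(\|y_0\|^2+\|Y\|^2\big),\qquad Y\in L^2_\F(\sY_0).
\]
Then the system is exponentially unstable.
\end{lemma}

\begin{proof}
(a) The Neumann series bounds $\|e^{\beta t}Y\|$, and hence $\|e^{\beta t}u\|$, in terms of the data. On each path,
\[
\sup_te^{\beta t}\|X(t)\|\le c\big(\|\xi\|+\|e^{\beta t}u\|_{L^2(\R_+)}\big),
\]
because $\omega_0(A+\beta)<0$. This proves the first claim. The second follows from the continuity of $\sR_\beta$ at $\beta=0$.

(b) For small $\beta>0$, the inequality persists with $c/2$ when $y_0$ and $\sR$ on its left side are replaced by $e^{-\beta t}y_0$ and $\sR_{-\beta}$. The solution $Y$ with data $(\xi,0)$ takes values in $\sY_0$. If $e^{-\beta t}Y$ belonged to $L^2_\F(\sY_0)$, it would make this new left side zero, which is impossible.
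\end{proof}

For $u\in L^2_\F(\mathcal X)$ we define the \emph{spectral density} $S_u(\eta)=\frac1{2\pi}\E[\hat u(\eta)\otimes\hat u(\eta)]$, where $x\otimes y=\langle\cdot,y\rangle x$. It is an integrable function with values in the positive trace class operators. Writing $\|\cdot\|_1$ for the integral of the trace norm, we have
\begin{align}\label{lip}
\|S_u\|_1=\|u\|^2,\qquad \|S_u-S_v\|_1\le\|u-v\|\,(\|u\|+\|v\|),
\end{align}
and
\[
K_u(\tau):=\int_\R e^{i\eta\tau}S_u(\eta)\,d\eta=\E\int_\R u(t+\tau)\otimes u(t)\,dt .
\]
We call $u$ \emph{$\delta$-lagged} if it vanishes on $[0,\delta)$ and $u(t)$ is $\sF_{t-\delta}$-measurable for a.e.\ $t\ge\delta$. If $\nu$ is carried by $[-r,-\delta]$, then $LY$ is $\delta$-lagged for every $Y\in L^2_\F(\sY)$.

A general adapted input can cancel the phase $\bar E$. The next lemma says that a lagged input cannot.

\begin{lemma}\label{key}
Let $\sigma,\delta>0$, let $u$ be $\delta$-lagged, and let $v=Eu$ or $v=\bar Eu$. Then
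\[
\|S_v-P_a*S_u\|_1\le16\,e^{-a\delta/2}\|u\|^2,\qquad \|\E v\|\le e^{-a\delta/2}\|u\| .
\]
\end{lemma}

\begin{proof}
By symmetry we take $v=Eu$. Let $V$ be the de la Vall\'ee Poussin kernel for which $\int e^{i\eta\tau}V(\eta)d\eta$ equals $1$ when $|\tau|\le\delta/2$ and $0$ when $|\tau|\ge\delta$. It satisfies $\|V\|_{L^1}\le3$.

If $0\le\tau\le\delta$, then $u(t+\tau)\otimes u(t)$ is $\sF_t$-measurable, hence independent of $W(t+\tau)-W(t)$. Thus $K_v(\tau)=e^{-a|\tau|}K_u(\tau)$ for these $\tau$, and by taking adjoints for all $|\tau|\le\delta$. It follows that
\begin{align}\label{near}
V*S_v=V*P_a*S_u .
\end{align}

Next write $v=v_1+v_2$, where for $t\ge\delta$
\[
v_2(t)=\E[v(t)\,|\,\sF_{t-\delta/2}]=e^{-a\delta/2}E(t-\delta/2)\,u(t),
\]
and $v_2(t)=0$ otherwise. Then $\|v_2\|=e^{-a\delta/2}\|u\|$ and $\|v_1\|\le\|u\|$. Since $\E v=\E v_2$, the second estimate follows. The process $v_1$ is adapted and $\E[v_1(t)|\sF_{t-\delta/2}]=0$. So $K_{v_1}(\tau)=0$ for $|\tau|\ge\delta/2$, which gives $V*S_{v_1}=S_{v_1}$. By \eqref{lip},
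\begin{align}\label{far}
\|S_v-V*S_v\|_1\le4\|S_v-S_{v_1}\|_1\le8\,e^{-a\delta/2}\|u\|^2 .
\end{align}

Finally, enlarge the probability space and the filtration by an independent Brownian motion $\tilde W$, and set $\tilde v=e^{i\sigma\tilde W}u$. Then $K_{\tilde v}(\tau)=e^{-a|\tau|}K_u(\tau)$ for all $\tau$, so $S_{\tilde v}=P_a*S_u$. Estimate \eqref{far} also holds for $\tilde v$. Adding the two estimates and using \eqref{near} gives the result.
\end{proof}

We can now prove the abstract stabilization theorem.

\begin{theorem}\label{main1}
Let $(A,B,C,D)$ be regular with $\omega_0(A)<0$, and let $\nu$ be a delay measure.
\begin{itemize}
\item[(i)] If $\gamma_+\|\hat\nu\|_\infty<1$, then \eqref{ito} is stable for all large $\sigma$. Moreover, $\liminf_{\sigma\to\infty}\varrho(\sigma)\ge1/\gamma_+$.
\item[(ii)] If \eqref{Z} holds and $0<\beta<-\omega_0(A)$, then \eqref{ito} is stable with rate $\beta$ for all $\sigma\ge\sigma_0(\nu,\beta)$. No bound on the gain of $\nu$ is needed.
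\item[(iii)] Let $\sU=\sY$, $C\ne0$, and $k\in\C$ with $|k|\gamma_->1$. Then the feedback $u(t)=kY(t-r)$ is exponentially unstable for all large $\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\|\bF w\|^2=\int\tr[\bH(i\eta)^*\bH(i\eta)S_w(\eta)]\,d\eta$. For $\delta$-lagged $u$, Lemma~\ref{key} therefore gives
\begin{align}\label{gain}
\Big|\,\|\bF\bar Eu\|^2-\int_\R\tr[\bN_a(\eta)S_u(\eta)]\,d\eta\,\Big|\le16\,e^{-a\delta/2}\|\bF\|^2\|u\|^2 .
\end{align}
The integral lies between $\gamma_-(a)^2\|u\|^2$ and $\gamma_+(a)^2\|u\|^2$.

(i) Take any $\delta\in(0,r]$, split $\nu$ into its restrictions to $[-r,-\delta]$ and $(-\delta,0]$, and put $n_\delta=|\nu|((-\delta,0])$. Then
\[
\|\sR\|\le\big(\gamma_+(a)^2+16e^{-a\delta/2}\|\bF\|^2\big)^{1/2}\big(\|\hat\nu\|_\infty+n_\delta\big)+\|\bF\|\,n_\delta .
\]
Letting $\sigma\to\infty$ and then $\delta\to0$, we obtain $\limsup_{\sigma\to\infty}\|\sR\|\le\gamma_+\|\hat\nu\|_\infty$. Lemma~\ref{crit}(a) gives stability. For the measures in the definition of $\varrho$, the number $\delta$ is fixed and $n_\delta=0$. The displayed bound is then uniform in $\nu$ and gives the claim on $\varrho$.

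(ii) By Lemma~\ref{zero}, the system $(A+\beta,B,C,D)$ has $\gamma_+=0$. The proof of (i) shows that $\|\sR_\beta\|\to0$ as $\sigma\to\infty$, and Lemma~\ref{crit}(a) applies.

(iii) Since $C\ne0$, we can choose $y_0=\Psi\xi\ne0$. For $Y\in L^2_\F(\sY)$, the process $u=LY$ is $r$-lagged and $\|u\|=|k|\|Y\|$. Since $y_0$ is deterministic,
\begin{align*}
\|Ey_0+\sR Y\|^2&=\|y_0\|^2+\|\bF\bar Eu\|^2+2\re\langle y_0,\bF\,\E(\bar Eu)\rangle\\
&\ge(1-o(1))\|y_0\|^2+\big(|k|^2\gamma_-^2-o(1)\big)\|Y\|^2
\end{align*}
as $\sigma\to\infty$, by \eqref{gain} and Lemma~\ref{key}. Now use Lemma~\ref{crit}(b) with $Q=\|\cdot\|^2$.
\end{proof}

The following example shows that \eqref{Z} cannot be dropped from (ii).

\begin{example}
Consider the complex-valued string $z_{tt}=z_{xx}$ on $(0,1)$, with
\[
z(t,0)=0,\qquad z_x(t,1)=-\kappa z_t(t,1)+w(t),\qquad y(t)=z_t(t,1),
\]
where $\kappa>0$. With state $(z,z_t)$, this is an exponentially stable regular system, and $\bH(\lambda)=\tanh\lambda/(1+\kappa\tanh\lambda)$. On the imaginary axis $\kappa|\bH|^2=\re\bH$. Hence $\bN_\alpha(\eta)=\kappa^{-1}\re\bH(\alpha+i\eta)$, which tends to $1/(\kappa(1+\kappa))$ uniformly in $\eta$. Theorem~\ref{main1} gives
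\[
\lim_{\sigma\to\infty}\varrho(\sigma)=\sqrt{\kappa(1+\kappa)} .
\]
So the noise improves on the threshold $\kappa$ of \cite{XYL,NP}, but the limit is finite.
\end{example}

\section{Application: a Schr\"odinger system with delayed feedback}\label{sec:4}

Let $\sO\subset\R^n$, $n\ge2$, be a bounded domain with $C^3$ boundary $\overline\Gamma_0\cup\overline\Gamma_1$. The sets $\Gamma_0\ne\emptyset$ and $\Gamma_1$ are disjoint and relatively open, and $\mathbf n$ is the outer normal. For $\kappa>0$ we consider
\begin{align}\label{schr}
\begin{cases}
dX=-i\Delta X\,dt+i\sigma X\circ dW&\text{in }\sO,\\
X=0&\text{on }\Gamma_1,\\
X(t)=-\kappa Y(t)+\displaystyle\int_{-r}^0d\nu(\theta)Y(t+\theta)&\text{on }\Gamma_0,\\
Y=i\,\partial_{\mathbf n}(\Delta^{-1}X)&\text{on }\Gamma_0 .
\end{cases}
\end{align}
Let $\A=-\Delta$ with Dirichlet conditions. We take $H=H^{-1}(\sO)$ with norm $\|\A^{-1/2}\cdot\|_{L^2}$, and $\sU=\sY=L^2(\Gamma_0)$. Put $A_0=i\A$ and $B_0=-i\A\mathcal D$, where $\mathcal D\in\mathcal L(\sU,L^2(\sO))$ is the harmonic extension vanishing on $\Gamma_1$. Then $B_0^*f=i\partial_{\mathbf n}\Delta^{-1}f|_{\Gamma_0}$. Guo and Shao \cite{GS} proved that $(A_0,B_0,B_0^*)$ is regular with zero feedthrough.

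Let $(\phi_j)$ be an orthonormal basis of $H$ with $\A\phi_j=\mu_j\phi_j$ and $\mu_1\le\mu_2\le\cdots$, and set $b_j=B_0^*\phi_j$. Then $\sum_j|\langle v,b_j\rangle|^2/\mu_j=\|\mathcal Dv\|_{L^2}^2$, and the transfer function is the weakly convergent sum
\[
\bH_0(\lambda)=\sum_j\frac{b_j\otimes b_j}{\lambda-i\mu_j},\qquad\re\lambda>0 .
\]
Since $\re\bH_0\ge0$, the operator $J=(I+\kappa\bH_0)^{-1}$ satisfies $\|J\|\le1$. By the feedback theorem of \cite{Weiss}, the term $-\kappa Y(t)$ defines a regular system $(A,B,C,0)$ with
\[
\bH=\bH_0J,\qquad \D_\lambda=R(\lambda,(A_0)_{-1})B_0J(\lambda).
\]
We read \eqref{schr} as \eqref{ito} for this system, and assume from now on that
\begin{align}\label{S}
\omega_0(A)<0 .
\end{align}
This holds for every $\kappa>0$ when $(A_0,B_0)$ is exactly controllable, because exact observability is preserved by feedback and the energy is dissipated at the rate $2\kappa\|y\|^2$. In particular it holds when $\Gamma_0=\partial\sO$, see \cite{LT,GS}.

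We have $\re\bH-\kappa\bH^*\bH=J^*(\re\bH_0)J$. The right side tends to zero as $\lambda\to i\eta$ with $\eta\notin\{\mu_j\}$. By continuity and Poisson's formula,
\begin{align}\label{lossless}
\kappa\,\bH(i\eta)^*\bH(i\eta)=\re\bH(i\eta),\qquad \kappa\,\bN_\alpha(\eta)=\re\bH(\alpha+i\eta).
\end{align}
In particular $\|\bF\|\le1/\kappa$, so $\varrho(0)\ge\kappa$. For $\sigma=0$ and the delayed term $\kappa e^{i\mu_1r}Y(t-r)$, the function $e^{i\mu_1t}\phi_1$ is a solution. Thus $\varrho(0)=\kappa$.

Let $m(\eta)=\eta^{-1/2}$ for $\eta>0$ and $m(\eta)=0$ otherwise. We compare $\bH$ with the scalar function
\[
\Xi(\lambda)=e^{i\pi/4}\lambda^{-1/2}=\frac1\pi\int_\R\frac{m(\eta)}{\lambda-i\eta}\,d\eta,\qquad \re\Xi(\alpha+i\eta)=(P_\alpha*m)(\eta).
\]
Rellich's identity is the standard tool for bounding normal derivatives of eigenfunctions and of spectral clusters \cite{HT,BH}. Here we need to keep the exact leading constant.

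\begin{lemma}\label{rellich}
For $\alpha=\re\lambda\ge2$,
\[
\re\bH(\lambda)\le\re\Xi(\lambda)+c\,\alpha^{-9/16},\qquad \|\bH(\lambda)\|+\alpha\|\D_\lambda\|^2\le c\,\alpha^{-1/2}.
\]
\end{lemma}

\begin{proof}
Choose $h\in C^1(\overline\sO,\R^n)$ with $|h|\le1$ and $h=\mathbf n$ on $\partial\sO$. For $g\in H^2\cap H^1_0$ and $\eta\ge0$, Rellich's identity reads
\begin{align*}
\int_{\partial\sO}|\partial_{\mathbf n}g|^2={}&2\re\int_\sO(\Delta g+\eta g)\,h\cdot\nabla\bar g+2\re\int_\sO\sum_{j,l}\partial_jh_l\,\partial_jg\,\partial_l\bar g\\
&-\int_\sO(\operatorname{div}h)\big(|\nabla g|^2-\eta|g|^2\big).
\end{align*}
For a finite sum $g=\A^{-1}\sum z_j\phi_j$ we have $\|\nabla g\|_{L^2}^2=\sum|z_j|^2$, and so
\begin{align}\label{R}
\Big\|\sum z_jb_j\Big\|^2\le2\Big(\sum\frac{(\mu_j-\eta)^2}{\mu_j}|z_j|^2\Big)^{\frac12}\Big(\sum|z_j|^2\Big)^{\frac12}+c\sum\Big(1+\frac\eta{\mu_j}\Big)|z_j|^2 .
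\end{align}
Fix a unit vector $v\in\sU$ and put $q_j=|\langle v,b_j\rangle|^2$. Taking $\eta=0$ in \eqref{R} and using duality, we get
\begin{align}\label{R1}
\sum_{\mu_j\le\mu}q_j\le c\sqrt\mu,\qquad\mu\ge1 .
\end{align}
Now let $\eta,s>0$ and $1<\theta\le2$. If only indices with $\theta\mu_j\ge\eta$ occur, the right side of \eqref{R} is at most
\[
\Big(\sqrt{\theta/\eta}+\frac cs\Big)\sum\frac{(\mu_j-\eta)^2+s^2}{s}\,|z_j|^2 .
\]
Again by duality,
\begin{align}\label{R2}
\pi\sum_{\theta\mu_j\ge\eta}P_s(\mu_j-\eta)\,q_j\le\sqrt\theta\,m(\eta)+\frac cs .
\end{align}

Let $\lambda=\alpha+i\eta_0$, so that $\re\langle\bH_0(\lambda)v,v\rangle=\pi\sum_jP_\alpha(\eta_0-\mu_j)q_j$. By \eqref{R1}, the terms with $\mu_j\le\alpha^{7/8}$ contribute at most $c\alpha^{-9/16}$. For the other terms take $s=\alpha^{5/8}$ and $\theta=1+\alpha^{-1/8}$. The interval $(0,\theta\mu_j)$ then contains $\{\eta:|\eta-\mu_j|<\alpha^{3/4}\}$. On this set $P_s(\mu_j-\cdot)$ has mass at least $1-\alpha^{-1/8}$. Since $|P_\alpha'|\le P_\alpha/\alpha$, we also have there
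\[
P_\alpha(\eta_0-\eta)\ge\exp(-\alpha^{-1/4})\,P_\alpha(\eta_0-\mu_j).
\]
Multiplying \eqref{R2} by $P_\alpha(\eta_0-\eta)$ and integrating over $\eta>0$ therefore gives
\[
\pi\sum_{\mu_j>\alpha^{7/8}}P_\alpha(\eta_0-\mu_j)\,q_j\le(1+c\alpha^{-1/8})\big(\re\Xi(\lambda)+c\alpha^{-5/8}\big).
\]
As $|\Xi(\lambda)|\le\alpha^{-1/2}$, this proves the first estimate for $\bH_0$.

It follows that
\[
\|R(\lambda,(A_0)_{-1})B_0v\|^2=\sum_j\frac{q_j}{|\lambda-i\mu_j|^2}=\frac1\alpha\re\langle\bH_0(\lambda)v,v\rangle\le c\,\alpha^{-3/2}.
\]
This bounds $\D_\lambda$. By the Cauchy--Schwarz inequality it also gives $\|\bH_0'(\lambda)\|\le c\alpha^{-3/2}$. Since $\bH_0(\lambda+t)\to0$ weakly as $t\to+\infty$, integration yields $\|\bH_0(\lambda)\|\le c\alpha^{-1/2}$. Finally $\|\bH-\bH_0\|=\kappa\|\bH_0^2J\|\le c/\alpha$, so both estimates pass to $\bH$.
\end{proof}

By \emph{the ball case} we mean that $\sO$ is a ball of radius $R$ and $\Gamma_0=\partial\sO$. In that case let $v_0\in\sU$ be a constant of norm one. The function $f=R(\lambda,(A_0)_{-1})B_0v_0$ is the radial solution of $\Delta f=i\lambda f$ with boundary value $v_0$. Hence $\Delta^{-1}f=(f-v_0)/(i\lambda)$ and
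\[
\bH_0(\lambda)v_0=\frac{\partial_{\mathbf n}f}{\lambda}=\Xi(\lambda)\,\frac{I_{n/2}(R\sqrt{i\lambda})}{I_{n/2-1}(R\sqrt{i\lambda})}\,v_0 .
\]
The ratio $I_{n/2}(z)/I_{n/2-1}(z)$ of modified Bessel functions tends to $1$ as $z\to\infty$ in any sector $|\arg z|\le\pi/2-\eps$. Thus $\C v_0$ is invariant under $\bH(\lambda)$, and as $\sigma\to\infty$,
\begin{align}\label{ball}
\sigma\,\bH(\sigma^2\lambda)v_0\to\Xi(\lambda)v_0\quad\text{locally uniformly in }\re\lambda>0 .
\end{align}

From now on we measure frequencies in units of $\sigma^2$, and $o(1)$ refers to $\sigma\to\infty$. In these units $P_a$ becomes $p:=P_{1/2}$. We put
\[
\Pi_\sigma(\zeta)=\kappa\sigma\,\bH(i\sigma^2\zeta)^*\bH(i\sigma^2\zeta).
\]

\begin{lemma}\label{aver}
Let $\chi\ge0$ be bounded and Lipschitz. Then $p*(\chi\Pi_\sigma)\le p*(\chi m)+o(1)$ as operators, uniformly on $\R$. In the ball case, $\langle p*(\chi\Pi_\sigma)v_0,v_0\rangle\to p*(\chi m)$ uniformly on $\R$.
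\end{lemma}

\begin{proof}
Let $\|v\|=1$ and $\pi_\sigma=\langle\Pi_\sigma v,v\rangle\ge0$. For $0<\eps\le1/2$ and $\sigma^2\eps\ge2$, identity \eqref{lossless} and Lemma~\ref{rellich} give
\begin{align}\label{Pe}
(P_\eps*\pi_\sigma)(\zeta)=\sigma\re\big\langle\bH(\sigma^2(\eps+i\zeta))v,v\big\rangle\le(P_\eps*m)(\zeta)+c\,\eps^{-9/16}\sigma^{-1/8}.
\end{align}
In particular $p*(\pi_\sigma+m)\le c$.

Fix $\zeta_0$, and put $p_0=p(\zeta_0-\cdot)$ and $f=\chi p_0$. For $|t|\le1$ we have $|f(\zeta-t)-f(\zeta)|\le c|t|p_0(\zeta)$. For $|t|>1$ we have $P_\eps(t)\le c\eps p(t)$. Together with $p*p\le2p$, these bounds give $|P_\eps*f-f|\le c\sqrt\eps\,p_0$. Therefore
\[
\int_\R f\,(\pi_\sigma-m)=\int_\R f\cdot P_\eps*(\pi_\sigma-m)+O(\sqrt\eps),
\]
uniformly in $\zeta_0$, $v$ and $\sigma$. We insert \eqref{Pe}, let $\sigma\to\infty$, and then let $\eps\to0$. This proves the first claim.

In the ball case take $v=v_0$. By \eqref{ball}, $P_\eps*(\pi_\sigma-m)\to0$ locally uniformly. This function is bounded above by \eqref{Pe}, and below by $-P_\eps*m$, which vanishes at infinity. So the convergence is uniform on $\R$, and the second claim follows from the same identity.
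\end{proof}

One passage through the system will be described by the positive operator
\[
\sK\psi=p*\big(m\cdot(p*\psi)\big),\qquad\psi\in C_b(\R).
\]
If $|\psi|\le1$, then $|\sK\psi|\le p*m$ and $|(\sK\psi)'|\le2\,p*m$, and $p*m$ vanishes at infinity. Hence $\sK$ is compact. If $\psi\ge0$ is nonzero, then $\sK\psi>0$ everywhere. For compactly supported $\psi$ this gives $\sK\psi\ge c\psi$, so the spectral radius $\Theta$ of $\sK$ is positive. By the Krein--Rutman theorem there is $\psi_0\in C_b(\R)$ with
\begin{align}\label{KR}
\sK\psi_0=\Theta\psi_0,\qquad\psi_0>0\ \text{on }\R .
\end{align}
Permuting the factors, we see that $\sK$ has the same nonzero spectrum as $\psi\mapsto P_1*(m\psi)$. The substitution $\zeta=x^2$ on $[0,\infty)$ then identifies $\Theta$ with the constant defined by \eqref{Theta}.

For real $\psi\in C_b(\R)$, we define the Hermitian form
\[
Q_\psi(Y)=\int_\R\psi(\eta/\sigma^2)\tr S_Y(\eta)\,d\eta .
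\]

\begin{proposition}\label{trip}
Fix $\delta>0$, a function $\psi\in C_b(\R)$ with $\psi\ge0$, and a deterministic $y_0\in L^2(\R_+,\sU)$. Then, uniformly over $\delta$-lagged $u\in L^2_\F(\sU)$,
\[
Q_\psi\big(E(y_0+\bF\bar Eu)\big)\le(p*\psi)(0)\|y_0\|^2+\frac{Q_{\sK\psi}(u)}{\kappa\sigma}+o(1)\Big(\|y_0\|^2+\frac{\|u\|^2}\sigma\Big).
\]
In the ball case, if $u$ takes values in $\C v_0$, this holds with equality and for every real $\psi\in C_b(\R)$.
\end{proposition}

\begin{proof}
Put $w=\bar Eu$, $y=y_0+\bF w$, $\chi=p*\psi$ and $N^2=\|y_0\|^2+\sigma^{-1}\|u\|^2$. The function $\chi$ is bounded and Lipschitz. By \eqref{lossless} and Lemma~\ref{rellich}, $\gamma_+(a)^2\le c/\sigma$. Hence \eqref{gain} gives $\|y\|\le cN$.

First we show that $y$ is close to a lagged process. Let $\eps=\sigma^{-3/2}$ and $I_j=[j\eps,(j+1)\eps)$. The process
\[
y^\flat=\one_{[\eps,\infty)}y_0+\sum_{j\ge1}\one_{I_j}\bF\big(\one_{[0,(j-1)\eps)}w\big)
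\]
is $\eps$-lagged. By causality,
\[
y-y^\flat=\one_{I_0}y_0+\sum_{j\ge0}\one_{I_j}\bF\big(\one_{I_{j-1}\cup I_j}w\big).
\]
By \eqref{short} and Lemma~\ref{rellich}, the last sum has norm at most $c\sqrt\eps\|u\|\le c\sigma^{-1/4}N$. Thus $\|y-y^\flat\|=o(1)N$. Since $a\eps\to\infty$, Lemma~\ref{key} applied to $y^\flat$, together with \eqref{lip}, gives $\|S_{Ey}-P_a*S_y\|_1=o(1)N^2$. Consequently
\[
Q_\psi(Ey)=Q_\chi(y)+o(1)N^2 .
\]

Next we expand $Q_\chi(y_0+\bF w)$. By dominated convergence, $Q_\chi(y_0)\to\chi(0)\|y_0\|^2$. Since $y_0$ is deterministic, the cross term is bounded by $c\|y_0\|\|\E w\|$, which is $o(1)N^2$ by Lemma~\ref{key}. The same lemma gives
\begin{align*}
Q_\chi(\bF w)&=\frac1{\kappa\sigma}\int_\R\tr\big[(\chi\Pi_\sigma)(\eta/\sigma^2)\,S_w(\eta)\big]d\eta\\
&=\frac1{\kappa\sigma}\int_\R\tr\big[(p*(\chi\Pi_\sigma))(\eta/\sigma^2)\,S_u(\eta)\big]d\eta+O(e^{-a\delta/2})\|u\|^2 .
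\end{align*}
The error is $o(1)N^2$, because $\sigma e^{-a\delta/2}\to0$. As $S_u\ge0$ and $p*(\chi m)=\sK\psi$, Lemma~\ref{aver} proves the inequality.

In the ball case $S_u$ is a scalar function times $v_0\otimes v_0$, and Lemma~\ref{aver} gives equality. The equality extends to all real $\psi$ by linearity.
\end{proof}

We now come to the main result on \eqref{schr}.

\begin{theorem}\label{main2}
Assume \eqref{S}, and fix $0<\delta\le r$.
\begin{itemize}
\item[(i)] For every delay measure $\nu$ and every $0<\beta<-\omega_0(A)$, the system \eqref{schr} is stable with rate $\beta$ for all large $\sigma$.
\item[(ii)] Let $0<\ell<1/\Theta$. There is $\sigma_0$ such that, for $\sigma\ge\sigma_0$, the system is stable for every $\nu$ carried by $[-r,-\delta]$ with $\|\hat\nu\|_\infty^2\le\ell\kappa\sigma$.
\item[(iii)] In the ball case, let $\ell>1/\Theta$. For all large $\sigma$ and every $k\in\C$ with $|k|^2=\ell\kappa\sigma$, the system with delayed term $kY(t-r)$ is exponentially unstable.
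\end{itemize}
In particular \eqref{law} holds, and in the ball case $\varrho(\sigma)\sim\sqrt{\kappa\sigma/\Theta}$ as $\sigma\to\infty$.
\end{theorem}

\begin{proof}
(i) Lemma~\ref{rellich} implies \eqref{Z}, so Theorem~\ref{main1}(ii) applies.

(ii) The series $\psi=\sum_{j\ge0}(\ell\sK)^j1$ converges in $C_b(\R)$. It satisfies $\psi\ge1$ and $\ell\sK\psi=\psi-1$. Thus $Q_\psi^{1/2}$ is an equivalent norm on $L^2_\F(\sU)$. For $Y$ in this space, $u=LY$ is $\delta$-lagged and $\tr S_u\le\ell\kappa\sigma\tr S_Y$ pointwise. Proposition~\ref{trip} with $y_0=0$ gives, uniformly in $\nu$ and $Y$,
\[
Q_\psi(\sR Y)\le Q_{\psi-1}(Y)+o(1)\|Y\|^2=Q_\psi(Y)-(1-o(1))\|Y\|^2 .
\]
For large $\sigma$ the right side is at most $\big(1-\frac1{2\|\psi\|_\infty}\big)Q_\psi(Y)$. Lemma~\ref{crit}(a) gives stability.

(iii) The first eigenfunction $\phi_1$ is radial, and $b_1$ is a nonzero constant. The output $y_0=\Psi\phi_1$ has Laplace transform $J(\lambda)b_1/(\lambda-i\mu_1)$. So it is nonzero and takes values in $\sY_0=\C v_0$. The space $L^2_\F(\sY_0)$ is invariant under $\sR$.

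Let $\psi=M\psi_0-1$, with $\psi_0$ as in \eqref{KR}. Then
\[
\ell\sK\psi-\psi=M(\ell\Theta-1)\psi_0+1-\ell\,p*m .
\]
The function $p*m$ is bounded and vanishes at infinity, and $\psi_0$ is continuous and positive. We can therefore fix $M$ so large that $\ell\sK\psi-\psi\ge\frac12$ on $\R$ and $(p*\psi)(0)\ge1$.

For $Y\in L^2_\F(\sY_0)$, the process $u=kY(\cdot-r)$ is $r$-lagged and $S_u=\ell\kappa\sigma S_Y$. The equality case of Proposition~\ref{trip} gives
\[
Q_\psi(Ey_0+\sR Y)-Q_\psi(Y)\ge(1-o(1))\|y_0\|^2+\big(\tfrac12-o(1)\big)\|Y\|^2 .
\]
Lemma~\ref{crit}(b) completes the proof.
\end{proof}

\begin{remark}
(i) We have $\Theta\le\sup_\R P_1*m=(3/4)^{3/4}<0.81$. In particular $\ell=1$ is allowed in Theorem~\ref{main2}(ii). By Schur's test, $\Theta$ dominates the $L^2$ Rayleigh quotient of \eqref{Theta}. For the trial function $e^{-3x^2/10}$ this quotient is numerically about $0.68$.

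(ii) We have proved that \eqref{law} is sharp only in the ball case. For other domains the true constant may be larger. The intensity $\sigma_0$ depends on $\delta$, so nothing is claimed about delays tending to zero at fixed $\sigma$. The proofs also use that the noise coefficient is constant in space, and we do not know whether a coefficient $i\sigma q(x)$ has the same effect.
\end{remark}

\end{document}
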